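\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks,citecolor=cyan]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\LB}{\mathcal{L}}
\newcommand{\Ln}{\mathbf{L}_n}
\newcommand{\Pn}{\mathbf{P}_n}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{A Short Proof of the Convergence Rate\\ for Manifold Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manifold neural networks filter signals in the eigenbasis of the Laplace-Beltrami operator and are implemented on point clouds by means of a graph Laplacian. For $n$ random points on a $d$-dimensional manifold, Chew, Needell, and Perlmutter derived the error bound $\bigO(n^{-2/(d+6)}\sqrt{\log n})$ from a convergence theorem for graph eigenvalues and eigenvectors. Here, we prove a slightly stronger bound from scratch, in about a page, without spectral convergence. A sampled eigenfunction nearly solves the graph eigenvalue equation, and a Lipschitz filter requires nothing more. The only tools are Taylor's theorem and Bernstein's inequality. The original proof treats the input of every layer as bandlimited, although the original statement asks this only of the first layer. We make that hypothesis explicit and show that the statement is false without it. We also show that it may be replaced by assuming low-pass filters or a smooth nonlinearity.
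\end{abstract}

\section{Introduction}

Geometric deep learning \cite{bronstein} adapts convolutional networks to data supported on graphs and manifolds. On a manifold, convolution can be defined through the spectrum of the Laplace-Beltrami operator. In applications, however, the manifold is usually seen only through sample points $x_1,\ldots,x_n\in\mathbb{R}^D$, and the network is run on a weighted graph built from these points. One would like to know how far the result is from the output of the continuum network.

Wang, Ruiz, and Ribeiro \cite{wang} gave a qualitative convergence theorem for this scheme. Chew, Needell, and Perlmutter \cite{chew} then obtained the rate $n^{-2/(d+6)}\sqrt{\log n}$, where $d$ is the intrinsic dimension. They match each graph eigenpair with a continuum eigenpair and separately estimate the errors in the eigenvalues, the eigenvectors, and the Fourier coefficients. The matching comes from a theorem of Cheng and Wu \cite{chengwu}, whose proof combines pointwise consistency of the graph Laplacian with Dirichlet form estimates, heat kernel interpolation, and a bootstrap argument. Later work on sparse graphs and more general architectures \cite{mfcn,mfcnshort} follows the same plan, with spectral convergence taken from \cite{calder}. Eigenpairs are also compared in \cite{wanggeo}, where the band limit is exchanged for conditions on the filters.

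The purpose of this paper is to show that, of all these ingredients, only pointwise consistency is needed. It says that a sampled eigenfunction is an \emph{approximate} eigenvector of the graph Laplacian. A Lipschitz filter acts on such a vector almost as a scalar, whether or not the vector is close to any single true eigenvector.

Both halves of this argument have a history. The observation about filters is the core of the transferability inequality of Levie, Huang, Bucci, Bronstein, and Kutyniok \cite[Theorem 4]{levie}, which is the work closest to ours in method. The random graphs treated there are obtained by sampling bandlimited approximations of the continuum operator, rather than from distances between data points. The pointwise rate goes back to Singer \cite{singer}; see also \cite{coifman} and \cite[Theorem 5.1]{chengwu}. It is applied to eigenfunctions in \cite{calder,chengwu} as one step towards eigenvector convergence. Recently, Cheng and Wu \cite{chengwu26} also avoided eigenvectors in approximating the heat semigroup. Our contribution is to observe that these two facts alone give the theorem of \cite{chew}, to supply short and complete proofs, and to clarify the role of the band limit in the hidden layers.

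\subsection{Notation}
Throughout, $\M\subset\mathbb{R}^D$ is a smooth compact $d$-dimensional submanifold without boundary, with the induced metric and volume one. The points $x_1,\ldots,x_n$, $n\geq2$, are independent and uniform on $\M$, and $[\Pn g]_i=g(x_i)$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathbf{L}^2(\M)$. For vectors they refer to $\langle\mathbf{u},\bv\rangle=\frac1n\sum_iu_iv_i$, and for matrices $\|\cdot\|$ is the operator norm. Euclidean length is written $|\cdot|$. The bandwidth $t=t_n$ and the target rate are
\begin{equation}\label{eq:scale}
t\asymp n^{-2/(d+6)},\qquad \eps=n^{-2/(d+6)}\sqrt{\log n},
\end{equation}
so that $1/n\asymp t^{3+d/2}$. The letter $K$ denotes a constant that may change from line to line. It depends only on the geometry of $\M$, the constants in \eqref{eq:scale}, and the band limit when there is one.

\section{Manifold Neural Networks}

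Let $\LB=-\operatorname{div}\nabla$ be the Laplace-Beltrami operator, with eigenvalues $0=\lambda_1\leq\lambda_2\leq\cdots$ and orthonormal eigenfunctions $\phi_k$. Write $\widehat g(k)=\langle g,\phi_k\rangle$. A bounded function $\widehat h:[0,\infty)\to\mathbb{R}$ defines the filter
\[
h(\LB)g=\sum_{k\geq1}\widehat h(\lambda_k)\widehat g(k)\phi_k.
\]

\begin{definition}[Signals and filters]
We call $g$ \emph{$\kappa$-bandlimited} if it lies in the span of $\phi_1,\ldots,\phi_\kappa$. We call $h$ \emph{non-amplifying} if $|\widehat h|\leq1$, and \emph{$C$-Lipschitz} if $\widehat h$ has Lipschitz constant at most $C$.
\end{definition}

The graph on the sample points has Gaussian weights, and its Laplacian $\Ln$ is given by
\begin{align}
W_t(x,y)&=(4\pi t)^{-d/2}e^{-|x-y|^2/4t},\nonumber\\
[\Ln\bv]_i&=\frac1{nt}\sum_{j=1}^nW_t(x_i,x_j)(v_i-v_j).\label{eq:graph}
\end{align}
This matrix is symmetric and positive semidefinite. If $\phi_i^n$ are orthonormal eigenvectors with eigenvalues $\lambda_i^n$, we set $h(\Ln)\bv=\sum_i\widehat h(\lambda_i^n)\langle\bv,\phi_i^n\rangle\phi_i^n$.

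\begin{remark}
The normalization \eqref{eq:graph} is that of \cite{chengwu}, on which \cite{chew} relies. The matrix displayed in \cite{chew} for the main theorem, taken with bandwidth $4t$, equals $\frac14\pi^{d/2}\Ln$. That factor has to be divided out for the limit to be $\LB$.
\end{remark}

Fix a $1$-Lipschitz function $\sigma:\mathbb{R}\to\mathbb{R}$, applied pointwise. A network with $L$ layers and widths $F_0,\ldots,F_L$ takes an input $f=(f_0^q)_{q\leq F_0}$. Its continuum and discrete features are
\begin{align*}
f_\ell^p&=\sigma\Bigg(\sum_{q=1}^{F_{\ell-1}}h_\ell^{pq}(\LB)f_{\ell-1}^q\Bigg),\\
\bx_\ell^p&=\sigma\Bigg(\sum_{q=1}^{F_{\ell-1}}h_\ell^{pq}(\Ln)\bx_{\ell-1}^q\Bigg),\qquad \bx_0^q=\Pn f_0^q.
\end{align*}
We denote the discretization error of the output, and a factor measuring the size of the network, by
\[
E_n=\sum_{p=1}^{F_L}\|\bx_L^p-\Pn f_L^p\|,\qquad S=\sum_{k=1}^L\prod_{j=L-k}^LF_j.
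\]

Theorem 4 of \cite{chew} concerns a $\kappa$-bandlimited input and non-amplifying $C$-Lipschitz filters. It asserts that, with probability $1-\bigO(n^{-9})$,
\begin{equation}\label{eq:printed}
E_n\leq K\tilde CS\Big(\eps\max_{\ell,q}\|f_\ell^q\|+\beta_n\max_{\ell,q}\|f_\ell^q\|_\infty\Big).
\end{equation}
Here $\tilde C=\max\{C,1\}$, while $\beta_n=(\log n)^{1/4}n^{-1/4-2/(d+6)}$ for $d\geq2$ and $\beta_n=\sqrt{\log n/n}$ for $d=1$.

\begin{remark}\label{rem:tacit}
The proof in \cite{chew} expands each feature $f_\ell^q$, $0\leq\ell<L$, in $\phi_1,\ldots,\phi_\kappa$. It therefore assumes that the input of \emph{every} layer is $\kappa$-bandlimited. For $L=1$ this is the stated hypothesis. For $L\geq2$ it is stronger, since $\sigma$ can create high frequencies. We include it in our statement because, as Theorem~\ref{thm:counter} shows, \eqref{eq:printed} can fail without it.
\end{remark}

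Our proof rests on two lemmas, both proved in Appendix~\ref{app:main}. The first is the filter estimate underlying \cite{levie}.

\begin{lemma}\label{lem:filter}
If $h$ is $C$-Lipschitz, $\lambda\geq0$, and $\bv\in\mathbb{R}^n$, then
\[
\|h(\Ln)\bv-\widehat h(\lambda)\bv\|\leq C\|\Ln\bv-\lambda\bv\|.
\]
\end{lemma}

The second is the consistency estimate of \cite{singer,chengwu}. The main theorem uses only the case $a=1$.

\begin{lemma}\label{lem:consistency}
Let $\phi$ be a smooth function on $\M$ and let $a\geq1$. With probability at least $1-2n^{1-10a}$,
\[
\|\Ln\Pn\phi-\Pn\LB\phi\|\leq Ka\,\eps\|\phi\|_{\mathcal{C}^4}.
\]
\end{lemma}

\section{The Convergence Rate}

We can now state the main result. To prove it, we apply Lemma~\ref{lem:consistency} to $\phi_1,\ldots,\phi_\kappa$, apply Lemma~\ref{lem:filter} to their samples, and add up the errors over the layers. The complete argument is in Appendix~\ref{app:main}, which uses nothing from the other appendices.

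\begin{theorem}\label{thm:main}
Suppose that all filters are non-amplifying and $C$-Lipschitz, and that the layer inputs $f_\ell^q$, $0\leq\ell<L$, are $\kappa$-bandlimited. Then, for every $d\geq1$, with probability at least $1-2\kappa n^{-9}$,
\[
E_n\leq KC\,\frac{\sqrt{\log n}}{n^{2/(d+6)}}\,\max_{\ell<L,\,q}\|f_\ell^q\|\,\sum_{k=1}^L\prod_{j=L-k}^LF_j.
\]
In particular, \eqref{eq:printed} holds.
\end{theorem}

A few comments will help to compare this with \cite{chew}.
\begin{itemize}
\item The $\mathbf{L}^\infty$ term is gone, and with it the distinction between $d=1$ and $d\geq2$. It arose from comparing discrete and continuum inner products, which our proof never does. The factor $\max\{C,1\}$ also becomes $C$.
\item Multiplicities and spectral gaps play no role, whereas the spectral convergence theorem quoted in \cite{chew} assumes simple eigenvalues.
\item The proof in \cite{chew} cuts off the \emph{graph} Fourier series of $\Pn f$ after $\kappa$ terms, although the samples of a bandlimited function need not be bandlimited on the graph. Lemma~\ref{lem:filter} accounts for all $n$ graph frequencies at once.
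\item The exceptional event does not depend on the signal or the network. The bound thus also covers filters trained on the same sample points.
\end{itemize}

\section{Hidden Layers That Are Not Bandlimited}

We now assume only that the input $f$ is bandlimited. The following example, analyzed in Appendix~\ref{app:counter}, justifies Remark~\ref{rem:tacit}.

\begin{theorem}\label{thm:counter}
Let $d\geq1$, and let $\M=(\mathbb{R}/\mathbb{Z})^d$ be embedded in $\mathbb{R}^{2d}$ as a product of round circles of length one. Consider the two-layer network of width one with $\sigma=|\cdot|$, input $f(\theta)=\cos2\pi\theta_1$, and filters
\[
\widehat h_1(\lambda)=\max\{0,1-|\lambda-4\pi^2|\},\quad \widehat h_2(\lambda)=\sin\frac{\lambda}{4\pi}.
\]
There is $c>0$ such that $E_n\geq c\,n^{-1/(d+6)}$ with probability $1-\bigO(n^{-9})$.
\end{theorem}

Here $f$ is $(2d+1)$-bandlimited, both filters are non-amplifying and $1$-Lipschitz, and all continuum features are bounded by one. The right side of \eqref{eq:printed} is therefore $\bigO(\eps)$, and \eqref{eq:printed} fails in every dimension. The cause is that the graph shifts eigenvalues of size $t^{-1/2}$ by an amount of order one, while the hidden feature has Fourier coefficients of size $t^{1/2}$ at those eigenvalues.

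The example needs both a filter that passes high frequencies and a nonsmooth $\sigma$. Removing either one restores the rate, and a slower rate holds in all cases. We write $\|g\|_{H^\nu}^2=\sum_k(1+\lambda_k)^\nu\widehat g(k)^2$ and $\eta_n=\sqrt{\log n/n}$.

\begin{theorem}\label{thm:ext}
Suppose that $f$ is bandlimited and that all filters are non-amplifying and $C$-Lipschitz. Let $\nu=3d+4$.
\begin{enumerate}
\item[(a)] If every frequency response vanishes on $[\Lambda,\infty)$, then with probability $1-\bigO(n^{-9})$,
\[
E_n\leq K\tilde CS\eps\max_{\ell<L,\,q}\big(\|f_\ell^q\|+\eta_n\|f_\ell^q\|_\infty\big),
\]
which implies \eqref{eq:printed}. Here $K$ depends on $\Lambda$, and the constant in the probability also depends on $\sum_\ell F_\ell$.
\item[(b)] If $\sigma$ is smooth, then with probability at least $1-4n^{-9}$,
\[
E_n\leq KCS\eps\max_{\ell<L,\,q}\|f_\ell^q\|_{H^\nu}<\infty.
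\]
\item[(c)] With no further assumption, $\eps^{-1/\nu}E_n$ is bounded in probability for each fixed network and input.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ext}. Placing the band limit on the filters, as in (a), is an option noted for sparse graphs in \cite{mfcnshort}. Part (a) is the only place in this paper where a lower bound on the graph spectrum is used, and we prove the bound that we need.

\section{Conclusions and Future Work}

We have derived the convergence rate of \cite{chew} from pointwise consistency of the graph Laplacian alone. Apart from symmetry and positive semidefiniteness of $\Ln$, the proof of Theorem~\ref{thm:main} sees the graph only through Lemma~\ref{lem:consistency}. A consistency estimate for any other such Laplacian therefore gives a network bound with the same rate.

When only the input is bandlimited, Theorem~\ref{thm:counter} and Theorem~\ref{thm:ext}(c) leave a wide gap, and we have not tried to optimize $\nu$. It would be interesting to find the sharp exponent in that setting and the bandwidth that attains it.

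\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use Bernstein's inequality \cite[Chapter 2]{blm} in the following form. If $\bar Y$ is the average of $m$ independent copies of $Y$, where $|Y|\leq b$ and $\mathbb{E}Y^2\leq w$, then with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:bernstein}
|\bar Y-\mathbb{E}Y|\leq\sqrt{2w\tau/m}+2b\tau/m.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
With $c_i=\langle\bv,\phi_i^n\rangle$, the square of the claimed inequality reads
\[
\sum_i\big(\widehat h(\lambda_i^n)-\widehat h(\lambda)\big)^2c_i^2\leq C^2\sum_i(\lambda_i^n-\lambda)^2c_i^2,
\]
and this holds term by term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:consistency}]
We compare both Laplacians with
\[
\LB_t\phi(x)=\frac1t\int_\M W_t(x,y)\big(\phi(x)-\phi(y)\big)\,dy.
\]

\emph{Fluctuation.} Since $\M$ is a compact submanifold, we have $|\phi(x)-\phi(y)|\leq K\|\phi\|_{\mathcal{C}^1}|x-y|$ and $\int_\M W_t(x,y)\,dy\leq K$. Normalize $\|\phi\|_{\mathcal{C}^1}=1$ and condition on $x_i$. The variables $Y_j=t^{-1}W_t(x_i,x_j)(\phi(x_i)-\phi(x_j))$, $j\neq i$, are then i.i.d.\ with mean $\LB_t\phi(x_i)$, and
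\[
|Y_j|\leq Kt^{-(d+1)/2}e^{-|x_i-x_j|^2/8t}.
\]
So \eqref{eq:bernstein} applies with $b=Kt^{-(d+1)/2}$ and $w=Kt^{-1-d/2}$. By \eqref{eq:scale}, $w/n\leq Kt^2$ and $b/n\leq Kt^{5/2}$. The entry $[\Ln\Pn\phi]_i=\frac{n-1}{n}\bar Y$ is within $b/n$ of $\bar Y$. Taking $\tau=10a\log n$ and a union bound over $i$, we get
\begin{equation}\label{eq:fluct}
\|\Ln\Pn\phi-\Pn\LB_t\phi\|\leq Ka\,\eps\|\phi\|_{\mathcal{C}^1}
\end{equation}
with probability at least $1-2n^{1-10a}$.

\emph{Bias.} It remains to prove $\|\LB_t\phi-\LB\phi\|_\infty\leq Kt\|\phi\|_{\mathcal{C}^4}$. Normalize $\|\phi\|_{\mathcal{C}^4}=1$. Near a point $x$, write $\M$ as a graph over $T_x\M\cong\mathbb{R}^d$:
\[
y(v)=x+v+N(v),\qquad N(v)\perp T_x\M,\quad |v|<r,
\]
with $N(0)=0$ and $N'(0)=0$. By compactness, we may take $r$ and the bounds on the derivatives of $N$ independent of $x$, with the patch containing all points of $\M$ at distance less than $r$ from $x$. Let $J$ be the volume density, fix a smooth cutoff $\chi$ supported in $|v|<r$ and equal to one on $|v|\leq r/2$, and put
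\[
\psi(v)=\chi(v)J(v)\big(\phi(x)-\phi(y(v))\big).
\]
The metric in these coordinates is $I+(N')^{\top}N'=I+\bigO(|v|^2)$. Hence the Euclidean Laplacian of $\psi$ satisfies $\Delta\psi(0)=\LB\phi(x)$.

Points at distance at least $r/2$ from $x$ contribute an exponentially small amount to $\LB_t\phi(x)$. On the patch, $|y(v)-x|^2=|v|^2+|N(v)|^2$. Therefore $t\LB_t\phi(x)=G(\sqrt t)+\bigO(t^2)$, where
\[
G(s)=\mathbb{E}\Big[\psi(sZ)\,e^{-|N(sZ)/s|^2/4}\Big],\qquad Z\sim\mathcal{N}(0,2I_d),
\]
and the integrand is zero when $|sZ|\geq r$. The quotient $N(sZ)/s=\int_0^1N'(\theta sZ)Z\,d\theta$ is smooth in $s$, vanishes at $s=0$, and has $s$-derivatives bounded by polynomials in $|Z|$. We may thus differentiate under the expectation, and $|G^{(4)}|\leq K$ on $\mathbb{R}$. As $\psi(0)=0$ and the exponential is $1+\bigO(s^2)$, we have $G(0)=0$ and $G''(0)=2\Delta\psi(0)$. Finally, $G$ is even because $Z$ is symmetric. Taylor's theorem gives $G(s)=s^2\LB\phi(x)+\bigO(s^4)$, as required.
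\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\rho_k=\|\Ln\Pn\phi_k-\lambda_k\Pn\phi_k\|$. By Lemma~\ref{lem:consistency}, with probability at least $1-2\kappa n^{-9}$ we have $\rho_k\leq K\eps$ for all $k\leq\kappa$. Expanding a bandlimited function $g$ and applying Lemma~\ref{lem:filter} to each $\Pn\phi_k$ gives
\begin{equation}\label{eq:defect}
\|h(\Ln)\Pn g-\Pn h(\LB)g\|\leq C\sum_k|\widehat g(k)|\rho_k.
\end{equation}
If $g$ is $\kappa$-bandlimited, this is at most $KC\eps\|g\|$.

We finish with the usual recursion over layers \cite{wang,chew}. Let $\delta$ be the largest value of the left side of \eqref{eq:defect} over the pairs $(h,g)=(h_\ell^{pq},f_{\ell-1}^q)$, and let $e_\ell=\max_p\|\bx_\ell^p-\Pn f_\ell^p\|$. Since $\sigma$ is $1$-Lipschitz and commutes with $\Pn$, and $\|h(\Ln)\|\leq1$,
\begin{align*}
e_\ell&\leq\max_p\sum_q\|h_\ell^{pq}(\Ln)\bx_{\ell-1}^q-\Pn h_\ell^{pq}(\LB)f_{\ell-1}^q\|\\
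&\leq F_{\ell-1}(e_{\ell-1}+\delta).
\end{align*}
Starting from $e_0=0$, we obtain
\begin{equation}\label{eq:recursion}
E_n\leq F_Le_L\leq S\delta.
\end{equation}
Since $\delta\leq KC\eps\max_{\ell<L,\,q}\|f_\ell^q\|$, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

\begin{proof}
Each random estimate below holds with probability $1-\bigO(n^{-9})$. We have $f_1=|\cos2\pi\theta_1|$. The spectrum of $\LB$ lies in $4\pi^2\mathbb{Z}$, where $\widehat h_2$ vanishes, so $f_2=0$. Theorem~\ref{thm:main}, applied to the first layer, gives
\begin{equation}\label{eq:lower}
E_n=\|h_2(\Ln)\bx_1\|\geq\|h_2(\Ln)\Pn f_1\|-K\eps.
\end{equation}
We test against $\psi=\cos\omega\theta_1$, where $\omega=4\pi m$ and $m=\lceil t^{-1/4}/(4\pi)\rceil$, so that $t\omega^4\to1$. The Fourier series of $|\cos|$ gives $|\langle f_1,\psi\rangle|=2/(\pi(4m^2-1))\asymp t^{1/2}$. By \eqref{eq:bernstein}, sampling changes this inner product by $\bigO(\eta_n)=o(t^{1/2})$, so
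\begin{equation}\label{eq:coef}
|\langle\Pn f_1,\Pn\psi\rangle|\asymp t^{1/2}.
\end{equation}

The kernel is even and translation invariant. Hence $\LB_t\psi=\mu\psi$, where
\[
\mu=\frac1t\int_{[-\frac12,\frac12]^d}(4\pi t)^{-d/2}e^{-A(\theta)/4t}(1-\cos\omega\theta_1)\,d\theta\geq0
\]
and $A(\theta)=\pi^{-2}\sum_j\sin^2\pi\theta_j$ is the squared chord length. On the cube, $A\geq4|\theta|^2/\pi^2$ and $0\leq|\theta|^2-A\leq K|\theta|^4$, so
\[
0\leq e^{-A/4t}-e^{-|\theta|^2/4t}\leq Kt^{-1}|\theta|^4e^{-|\theta|^2/(\pi^2t)}.
\]
Since $1-\cos\omega\theta_1\leq\omega^2|\theta|^2$, replacing $A$ by $|\theta|^2$ and then the cube by $\mathbb{R}^d$ changes $\mu$ by $\bigO(t\omega^2)$. Thus
\[
\mu=\frac{1-e^{-t\omega^2}}{t}+\bigO(t\omega^2)=\omega^2-\frac12+o(1),
\]
and $|\widehat h_2(\mu)|\to\sin\frac1{8\pi}>0$.

By Lemma~\ref{lem:filter} and \eqref{eq:fluct},
\[
\|h_2(\Ln)\Pn\psi-\widehat h_2(\mu)\Pn\psi\|\leq K\eps\omega=o(t^{1/2}).
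\]
The matrix $h_2(\Ln)$ is symmetric and $\|\Pn\psi\|,\|\Pn f_1\|\leq1$, so
\begin{align*}
\|h_2(\Ln)\Pn f_1\|&\geq|\langle\Pn f_1,h_2(\Ln)\Pn\psi\rangle|\\
&\geq|\widehat h_2(\mu)|\,|\langle\Pn f_1,\Pn\psi\rangle|-o(t^{1/2}).
\end{align*}
Together with \eqref{eq:lower} and \eqref{eq:coef}, this bounds $E_n$ below by a positive multiple of $t^{1/2}\asymp n^{-1/(d+6)}$ for all large $n$.
\end{proof}

\section{Proof of Theorem \ref{thm:ext}}\label{app:ext}

The derivation of \eqref{eq:recursion} did not use a band limit, so in each case it suffices to estimate $\delta$.

\begin{proof}[Proof of (a)]
We may assume that $n$ is large. Each random estimate below holds with probability $1-\bigO(n^{-9})$.

We first find $m$, depending only on $\M$ and $\Lambda$, such that $\lambda_{m+1}\geq\Lambda$ and
\begin{equation}\label{eq:coercive}
\langle\bv,\Ln\bv\rangle\geq(\Lambda+1)\|\bv\|^2\quad\text{for all }\bv\in V^\perp,
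\end{equation}
where $V$ is the span of $\Pn\phi_1,\ldots,\Pn\phi_m$. For this we adapt the heat kernel argument of \cite{chengwu}. The heat kernel $\Gamma_r(x,y)=\sum_ke^{-r\lambda_k}\phi_k(x)\phi_k(y)$ is nonnegative and has integral one in $y$. For small $r$ it satisfies the classical bound $\Gamma_r(x,y)\leq Kr^{-d/2}e^{-|x-y|^2/5r}$ (see \cite[Theorem 2.1]{chengwu}). Hence $\Gamma_r\leq K_0W_t$ for $r\in\{t/4,t/2\}$, with $K_0$ depending only on $\M$. For these two values of $r$, \eqref{eq:bernstein} with $b,w\leq Kt^{-d/2}$ shows that all the degrees $D_i=\frac1n\sum_j\Gamma_r(x_i,x_j)$ satisfy
\[
|D_i-1|\leq Kt^{3/2}\sqrt{\log n}\leq t.
\]
For a unit vector $\bv$, let $T_r=n^{-2}\sum_{i,j}\Gamma_r(x_i,x_j)v_iv_j$. Then
\begin{align*}
T_r&=\sum_ke^{-r\lambda_k}\langle\bv,\Pn\phi_k\rangle^2\\
&=\frac1n\sum_iD_iv_i^2-\frac1{2n^2}\sum_{i,j}\Gamma_r(x_i,x_j)(v_i-v_j)^2.
\end{align*}
If $\bv\in V^\perp$, the first expression gives $T_{t/2}\leq e^{-t\lambda_{m+1}/4}T_{t/4}$. By the second, it follows that
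\[
1-t-K_0t\langle\bv,\Ln\bv\rangle\leq e^{-t\lambda_{m+1}/4}(1+t).
\]
Thus $K_0\langle\bv,\Ln\bv\rangle\geq\lambda_{m+1}/4-2-o(1)$, which proves \eqref{eq:coercive} for a sufficiently large fixed $m$.

Next, let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $Q$ be the spectral projection of $\Ln$ for $[0,\Lambda]$. By \eqref{eq:bernstein}, the Gram matrix of $\Pn\phi_1,\ldots,\Pn\phi_m$ is within $1/2$ of the identity. By Lemma~\ref{lem:consistency}, $\rho_k\leq K\eps$ for $k\leq m$. These two facts give $\|\Pi\Ln(I-\Pi)\|\leq K\eps$. We now argue as in \cite{dk}. By \eqref{eq:coercive} and the identity $\Ln Q=Q\Ln Q$,
\[
(\Lambda+1)\|\Pi Q\|\leq\|\Pi\Ln\Pi Q\|\leq\Lambda\|\Pi Q\|+K\eps,
\]
so $\|Q\Pi\|=\|\Pi Q\|\leq K\eps$.

Finally, let $g$ be a layer input. It is continuous, being either bandlimited or the composition of $\sigma$ with a bandlimited function. Put $u=g-\sum_{k\leq m}\widehat g(k)\phi_k$ and $B=\|g\|+\eta_n\|g\|_\infty$. By \eqref{eq:defect}, $g-u$ contributes at most $KC\eps\|g\|$ to $\delta$. The remainder satisfies $h(\LB)u=0$, $\|u\|\leq\|g\|$, and $\|u\|_\infty\leq K\|g\|_\infty$. Applying \eqref{eq:bernstein} to $u^2$ and to the mean-zero functions $u\phi_k$, $k\leq m$, gives
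\[
\|\Pn u\|\leq KB,\qquad|\langle\Pn u,\Pn\phi_k\rangle|\leq K\eta_nB.
\]
Using the Gram matrix again, $\|(I-\Pi)\Pn u\|\leq K\eta_nB$. Since $\eta_n\leq\eps$, we conclude that
\begin{align*}
\|h(\Ln)\Pn u\|&\leq\|Q\Pn u\|\\
&\leq\|Q\Pi\|\,\|\Pn u\|+\|(I-\Pi)\Pn u\|\leq K\eps B.
\end{align*}
A union bound over the layer inputs proves the stated estimate. It implies \eqref{eq:printed} because $\eps\eta_n=\bigO(\beta_n)$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Apply Lemma~\ref{lem:consistency} to every $\phi_k$ with $a=k$. The total failure probability is at most $\sum_k2n^{1-10k}\leq4n^{-9}$. Weyl's law gives $k\leq K(1+\lambda_k)^{d/2}$, and the Sobolev embedding $H^{d+4}\subset\mathcal{C}^4$ gives $\|\phi_k\|_{\mathcal{C}^4}\leq K(1+\lambda_k)^{(d+4)/2}$. Therefore
\[
\rho_k\leq K\eps k^{-1}(1+\lambda_k)^{\nu/2}\quad\text{for all }k.
\]
For $g\in H^\nu$, the eigenfunction series of $g$ and $h(\LB)g$ converge uniformly, so \eqref{eq:defect} remains valid. By the Cauchy-Schwarz inequality,
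\begin{equation}\label{eq:sobolev}
\|h(\Ln)\Pn g-\Pn h(\LB)g\|\leq KC\eps\|g\|_{H^\nu}.
\end{equation}
Non-amplifying filters preserve every Sobolev space. If $\sigma$ is smooth, all features are therefore smooth, and (b) follows.

In general, composition with the Lipschitz function $\sigma$ preserves $H^1$, so each feature $g$ lies in $H^1$. Its samples are defined almost surely. Write $g=g_0+u$, where $g_0$ consists of the modes with $1+\lambda_k\leq R^2$. Then
\[
\|g_0\|_{H^\nu}\leq R^{\nu-1}\|g\|_{H^1},\qquad\|u\|\leq R^{-1}\|g\|_{H^1}.
\]
We bound the contribution of $g_0$ to $\delta$ by \eqref{eq:sobolev}. The contribution of $u$ is at most $\|\Pn u\|+\|\Pn h(\LB)u\|$, whose expectation is at most $2\|u\|$. Taking $R=\eps^{-1/\nu}$ and using Markov's inequality proves (c).
\end{proof}

\end{document}
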